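# Checking Fast Policy Identification: Complexity and Undecidability of the Restricted Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee recently bounded the time that Q-value iteration needs to identify an optimal policy in terms of a restricted joint spectral radius $\bar\rho$, which never exceeds the discount factor $\gamma$. We ask whether such a guarantee can be checked from the transition probabilities. One might expect so, because a policy chooses each row of its transition matrix independently, and nonnegative families with independent rows have a tractable joint spectral radius. We show that deciding $\bar\rho<\gamma$ is PSPACE-complete, even for two-action problems in which every stationary policy is unichain and aperiodic. For every fixed rational $\lambda\in(0,1)$, the question $\bar\rho\le\lambda\gamma$ is undecidable, even with two actions, 191 states and positive transition probabilities. The second result rests on an exact simulation of coupled switching by independent row choices. The same simulation gives an eight-state problem in which no periodic policy sequence attains $\bar\rho$. It also shows that it is undecidable whether an interval matrix has joint spectral radius at most one.

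## 1 Introduction

Value iteration is the basic iterative method for discounted Markov decision processes (MDPs) [3]. Its worst-case rate is the discount factor $\gamma$, but its greedy policy often becomes optimal much sooner than this rate suggests. Lee [1] explains the effect for Q-value iteration (Q-VI). Adding a constant to a Q-function changes no greedy action, and once constants are projected out, the error follows a linear switching system. The joint spectral radius (JSR) $\bar\rho$ of this system, called the restricted JSR, controls the resulting bound on the identification time. The guaranteed rate improves on the classical one exactly when $\bar\rho<\gamma$.

This paper asks whether the guarantee can be checked. Given the transition probabilities, can one decide whether $\bar\rho<\gamma$, or whether $\bar\rho$ meets a prescribed rate?

The known negative results on the JSR do not answer this question. They concern a list of matrices from which one whole matrix is selected at each step. A policy selects each row separately, and every combination of rows is allowed. For nonnegative matrices this independence removes the difficulty: the JSR is attained by a single matrix and can be computed in polynomial time [11]. The restricted family keeps the independence but loses nonnegativity, so it falls between the two known cases.

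We obtain the following classification.

| Question | Status |
|---|---|
| Is $\bar\rho<\gamma$? | PSPACE-complete (Theorem 1) |
| Is $\bar\rho\le\lambda\gamma$, for a fixed rational $\lambda\in(0,1)$? | Undecidable (Theorem 2) |
| Is $\bar\rho=0$? | Polynomial time (Proposition 2) |

The last line is routine. The first two require a way to make independent choices behave as though they were coordinated. For Theorem 1, two probability distributions pass through the same states at alternating times, and they can stay disjoint only by carrying out a computation. For Theorem 2, we add a row that penalizes disagreement among the other rows. Inconsistent choices remain available, but each one is dominated entrywise by a consistent one, so the JSR is unaffected.

## 2 Related work

The restricted JSR was introduced in [1] and is applied to deflated Q-VI in [2]. In [1, Proposition 3], the inequality $\bar\rho<\gamma$ is characterized by the requirement that all policy products of some length be scrambling. No bound on that length or on the cost of the test is given there. Scrambling conditions for value iteration go back to Federgruen, Schweitzer and Tijms [4]. Analyses that follow the greedy trajectory, such as [5], need weaker assumptions but have constants that depend on the rewards.

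For arbitrary lists of matrices, Blondel and Tsitsiklis [7] proved that $\rho\le1$ is undecidable, by reduction from emptiness of probabilistic automata. Blondel and Canterini [8] did so in fixed dimension. We start from the same problem and borrow their idea of adding a step that reads out the automaton. The JSR need not be attained by a periodic product [10], and we use the explicit example of [9]. Blondel and Nesterov [11] showed that neither phenomenon occurs for nonnegative families with independent rows. For signed interval matrices, NP-hardness of robust stability questions is classical [12]. We know of no earlier undecidability result for the JSR of interval matrices or of families with independent rows. Our passage from signed to stochastic matrices is a form of Turakainen's construction [13].

For a list of stochastic matrices, the scrambling length is at most exponential [15]. Blondel and Olshevsky [16] characterized convergence of all products by an avoiding-set condition and proved NP-hardness. Lemma 3 is their condition specialized to policies. Membership in PSPACE follows by a standard argument; see also [19]. Hardness for lists does not transfer to MDPs, because mixing the rows of listed matrices can change the answer.

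Within MDPs, Tsitsiklis [17] proved that checking the unichain condition is NP-hard, and our variable and clause states are in the spirit of his reduction. Doyen, Massart and Shirmohammadi [18] proved PSPACE-completeness of synchronization problems, which concern one distribution and a specified target set. Our problem specifies neither a start nor a target, and it remains hard when all stationary policies are known to be unichain and aperiodic.

## 3 Preliminaries

### 3.1 Notations

We write $\mathbf 1$ for the all-ones vector and $r(M)$ for the spectral radius of $M$. Inequalities and absolute values of matrices are entrywise. For families of matrices, $\mathcal U\mathcal W=\{UW:U\in\mathcal U,\ W\in\mathcal W\}$.

A stochastic matrix is *scrambling* if the supports of any two rows intersect. A stochastic matrix $B$ maps constant vectors to constant vectors, so it induces a map $\widehat B$ between the quotients by $\operatorname{span}(\mathbf 1)$. Give these quotients the norm $\max_i x_i-\min_i x_i$. Then $\|\widehat B\|\le1$, with strict inequality if and only if $B$ is scrambling [14].

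### 3.2 Markov decision process

The state set $\mathcal S$ and action set $\mathcal A$ are finite, and $\gamma\in(0,1)$. The matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ has rows $P(\cdot\mid s,a)$. In decision problems its entries are rational and explicitly listed.

Let $\Theta$ be the set of deterministic policies $\pi:\mathcal S\to\mathcal A$. Define $(\Pi^\pi Q)(s)=Q(s,\pi(s))$, so that $P_\pi=\Pi^\pi P$ is the state transition matrix of $\pi$.

### 3.3 Q-value iteration

With expected rewards $R$, the Q-VI recursion is
$$Q_{k+1}(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q_k(s',a').$$
It converges to the optimal Q-function $Q^*$. Every Q-function sufficiently close to the line $\mathcal X_1=Q^*+\operatorname{span}(\mathbf 1)$ has an optimal greedy policy [1].

## 4 Switching system model

### 4.1 Joint spectral radius

The JSR of a nonempty compact family $\mathcal H$ of square matrices is
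$$\rho(\mathcal H)=\lim_{k\to\infty}\ \max_{H_1,\dots,H_k\in\mathcal H}\|H_1\cdots H_k\|^{1/k}.$$
For an operator norm, the limit equals the infimum over $k$. The JSR is unchanged by simultaneous similarity and by taking the convex hull. Every product of $k$ members has spectral radius at most $\rho(\mathcal H)^k$. These facts can be found in [6].

**Lemma 1.** *Let $\mathcal U$ and $\mathcal W$ be finite families of rectangular matrices of compatible sizes, and let*
$$\mathcal C=\left\{\begin{bmatrix}0&W\\U&0\end{bmatrix}:U\in\mathcal U,\ W\in\mathcal W\right\}.$$
*Then $\rho(\mathcal U\mathcal W)=\rho(\mathcal W\mathcal U)=\rho(\mathcal C)^2$.*

*Proof.* See Appendix A.1.

### 4.2 The restricted family

Let $\mathbf\Pi_\perp$ be the orthogonal projection onto $\mathbf 1^\perp$. Following [1], set
$$\bar A_\pi=\mathbf\Pi_\perp(\gamma P\Pi^\pi)\mathbf\Pi_\perp,\qquad \bar\rho=\rho(\{\bar A_\pi:\pi\in\Theta\}).$$
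Lee proves that $\bar\rho\le\gamma$. He also proves that, whenever $\varepsilon>0$ and $\bar\rho+\varepsilon<1$, there is a constant $c_\varepsilon$ with
$$\operatorname{dist}_2(Q_k,\mathcal X_1)\le c_\varepsilon(\bar\rho+\varepsilon)^k\operatorname{dist}_2(Q_0,\mathcal X_1).$$
It is convenient to work with states instead of state-action pairs.

**Lemma 2.** *We have $\bar\rho=\gamma\,\rho(\{\widehat P_\pi:\pi\in\Theta\})$, and*
$$r(\bar A_{\pi_1}\cdots\bar A_{\pi_k})=\gamma^k\,r(\widehat P_{\pi_1}\cdots\widehat P_{\pi_k})$$
*for all policies $\pi_1,\dots,\pi_k$. Moreover, $\bar\rho<\gamma$ if and only if, for some $L\ge1$, every product of $L$ matrices $P_\pi$ is scrambling.*

*Proof.* See Appendix A.2.

Thus $\bar\rho/\gamma$ depends only on $P$. We call the least such $L$ the *scrambling length* and denote it by $L^*$.

## 5 Complexity of deciding $\bar\rho<\gamma$

For $X,X'\subseteq\mathcal S$, write $X\to X'$ if every state in $X$ has an action whose transition distribution is supported in $X'$. A *separating sequence of length $k$* is a sequence $(X_t,Y_t)_{t=0}^k$ of pairs of disjoint nonempty sets such that $X_t\to X_{t+1}$ and $Y_t\to Y_{t+1}$ for all $t<k$.

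**Lemma 3.** *Some product of $k$ matrices $P_\pi$ fails to be scrambling if and only if there is a separating sequence of length $k$. Consequently, $\bar\rho=\gamma$ if and only if there is an infinite separating sequence.*

*Proof.* See Appendix A.3.

A necessary condition for $\bar\rho<\gamma$ is that every stationary policy be unichain and aperiodic [1]. The next theorem shows that knowing this condition does not make the problem easier.

**Theorem 1 (Complexity of strictness).** *Deciding whether $\bar\rho<\gamma$ is PSPACE-complete. It remains so for MDPs with all of the following properties:*

1. *There are two actions.*
2. *One state is reached from every state within five steps with probability one, whatever actions are used.*
3. *Every stationary policy is unichain and aperiodic.*

*If $\bar\rho<\gamma$, then $L^*<3^{|\mathcal S|}$. There are arbitrarily large MDPs with properties 1–3 for which $\bar\rho<\gamma$ and $L^*\ge2^{c|\mathcal S|}$, where $c>0$ is an absolute constant.*

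*Proof.* See Appendices A.4 and A.5.

In particular, unless NP equals PSPACE, no class of polynomial-size, efficiently verifiable Lyapunov certificates can establish $\bar\rho<\gamma$ in every case where it holds.

## 6 Simulation of coupled switching

A family $\mathcal H$ of $N\times N$ matrices has *independent binary rows* if there are row vectors $w_{i,0},w_{i,1}$ such that $\mathcal H$ consists of all matrices whose $i$th row lies in $\{w_{i,0},w_{i,1}\}$ for every $i$. We first simulate a class of coupled families by such families, and then realize the result as an MDP.

**Definition 1.** Let $M,E_1,\dots,E_q\in\mathbb R^{n\times n}$, and put $v_r(i)=\max_j|E_r(i,j)|$. The family
$$\Sigma=\Bigl\{M_\epsilon=M+\sum_{r=1}^q\epsilon_rE_r:\ \epsilon\in\{-1,1\}^q\Bigr\}$$
is *balanced* if $\sum_rv_r(i)\le\min_jM(i,j)$ for every $i$.

Members of a balanced family are nonnegative. The rows are coupled, because one sign $\epsilon_r$ acts on all of $E_r$.

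Independent choices can multiply a vector $x$ by a diagonal sign matrix $D$, but they cannot force $D=\epsilon I$. We therefore let one further row choose $\epsilon$, and we form the scalar $\epsilon\mathbf 1^\top Dx-\mathbf 1^\top x$. It vanishes when all signs agree and is nonpositive for $x\ge0$. Feeding it into the output penalizes disagreement.

To define the construction, fix a scale $\theta>0$. For diagonal sign matrices $D=(D_1,\dots,D_q)$, set
$$K=\begin{bmatrix}I&\theta^{-2}v_1&\cdots&\theta^{-2}v_q\end{bmatrix},\qquad Z_D=\begin{bmatrix}I\\\theta D_1\\\vdots\\\theta D_q\end{bmatrix},$$
$$W_\epsilon=\begin{bmatrix}M-\sum_rv_r\mathbf 1^\top&\theta^{-1}E_1&\cdots&\theta^{-1}E_q\\0&\theta\epsilon_1\mathbf 1^\top&&0\\\vdots&&\ddots&\\0&0&&\theta\epsilon_q\mathbf 1^\top\end{bmatrix}.$$
Let $\mathcal H_\theta(\Sigma)$ consist of the matrices
$$\begin{bmatrix}0&W_\epsilon\\Z_DK&0\end{bmatrix}\tag{1}$$
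for all $\epsilon$ and $D$. Their size is $N=(q+2)n+q$.

**Proposition 1 (Exact simulation).** *If $\Sigma$ is balanced, then $\mathcal H_\theta(\Sigma)$ has independent binary rows, and*
$$\rho(\mathcal H_\theta(\Sigma))=\sqrt{\rho(\Sigma)}.$$
*Moreover, for every product $X$ of $2k$ members of $\mathcal H_\theta(\Sigma)$, some product $X'$ of $k$ members of $\Sigma$ satisfies $r(X)\le r(X')$.*

*Proof.* See Appendix A.6.

For a row vector $w\in\mathbb R^N$, define the extended row $\tilde w=(1-\sum_jw(j),\,w(1),\dots,w(N))$, indexed by $0,\dots,N$.

**Lemma 4 (Realization as an MDP).** *Let $\mathcal H$ have independent binary rows $w_{i,a}$, and let $\lambda\in(0,1)$. Suppose that every entry of every $\tilde w_{i,a}$ exceeds $-\frac{1-\lambda}{\lambda(N+1)}$. Put $w_{0,0}=w_{0,1}=0$. Then*
$$P(j\mid i,a)=\frac{1-\lambda}{N+1}+\lambda\tilde w_{i,a}(j),\qquad i,j\in\{0,\dots,N\},\ a\in\{0,1\},$$
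*is a strictly positive transition kernel. In a suitable basis, $\{\widehat P_\pi:\pi\in\Theta\}=\lambda\mathcal H$. In particular, $\bar\rho=\lambda\gamma\rho(\mathcal H)$.*

*Proof.* See Appendix A.7.

## 7 Undecidability below the discount factor

We use the following published result.

**Fact 1 ([8]).** *Given a rational probabilistic automaton with two letters and 46 states, and a rational cut point, it is undecidable whether some word has acceptance probability strictly above the cut point.*

We encode the automaton in a balanced family that is arbitrarily close to the uniform stochastic matrix. The extended rows of its simulation are then arbitrarily close to probability vectors, so Lemma 4 applies for any prescribed $\lambda$.

**Theorem 2 (Undecidability of every intermediate rate).** *Fix a rational $\lambda\in(0,1)$. No algorithm decides whether $\bar\rho\le\lambda\gamma$ for MDPs with 191 states, two actions and strictly positive rational transition probabilities.*

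*Proof.* See Appendix A.8.

An *interval matrix* is a set $\{X:X^-\le X\le X^+\}$, in which all entries vary independently.

**Corollary 1.** *Given rational matrices $X^-\le X^+$ of size $570\times570$, it is undecidable whether the interval matrix they define has JSR at most one.*

*Proof.* See Appendix A.9.

The endpoint $\lambda=0$ reduces to a known nilpotency test.

**Proposition 2.** *Whether $\bar\rho=0$ can be decided in polynomial time.*

*Proof.* See Appendix A.10.

## 8 Examples

First apply the construction of Appendix A.4 to the formula $(x\vee x')\wedge(\neg x\vee\neg x')$, repeating literals to fill the clauses. This gives a two-action MDP with 17 states. Every stationary policy is unichain and aperiodic. Nevertheless $\bar\rho=\gamma$, because the formula admits the infinite path $0,1,0,1,\dots$.

The second example shows that examining all periodic policy sequences may also fail to produce $\bar\rho$. Hare, Morris, Sidorov and Theys [9] construct a real number $\alpha=0.7493\ldots$ such that the pair
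$$\Sigma=\left\{\begin{bmatrix}1&1\\0&1\end{bmatrix},\ \alpha\begin{bmatrix}1&0\\1&1\end{bmatrix}\right\}$$
satisfies $r(X')<\rho(\Sigma)^k$ for every $k\ge1$ and every product $X'$ of $k$ members. This pair equals $\{M\pm E_1\}$, where
$$M=\frac12\begin{bmatrix}1+\alpha&1\\\alpha&1+\alpha\end{bmatrix},\qquad E_1=\frac12\begin{bmatrix}1-\alpha&1\\-\alpha&1-\alpha\end{bmatrix}.$$
Since $1/2\le\alpha\le1$, we have $v_1=\frac12(1,\alpha)^\top$, and the pair is balanced.

**Corollary 2.** *There is an MDP with eight states, two actions and strictly positive real transition probabilities such that*
$$r(\bar A_{\pi_1}\cdots\bar A_{\pi_k})<\bar\rho^{\,k}$$
*for every $k\ge1$ and all $\pi_1,\dots,\pi_k\in\Theta$.*

*Proof.* See Appendix A.11.

## 9 Conclusion

The independence of action choices does not make the restricted JSR tractable. Testing for any improvement over $\gamma$ is PSPACE-complete, testing a prescribed intermediate rate is undecidable, and the slowest policy sequences may all be aperiodic.

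These results concern the certificate $\bar\rho$. A particular run of Q-VI may converge faster, and $\bar\rho$ can still be approximated to any given accuracy, as any JSR can [6]. We have not determined whether the strict inequality $\bar\rho<\lambda\gamma$ is decidable for $\lambda<1$, nor whether Proposition 1 extends to all positive families.

## Appendix A. Auxiliary statements and proofs

### A.1 Proof of Lemma 1

A product of $k+1$ members of $\mathcal U\mathcal W$ has the form $UXW$, where $X$ is a product of $k$ members of $\mathcal W\mathcal U$. Hence $\rho(\mathcal U\mathcal W)\le\rho(\mathcal W\mathcal U)$. The reverse inequality is symmetric.

A product of $2k$ members of $\mathcal C$ is block diagonal. Its blocks are products of $k$ members of $\mathcal W\mathcal U$ and of $\mathcal U\mathcal W$, respectively, and every such product occurs as a block. This gives the last equality. ∎

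### A.2 Proof of Lemma 2

The matrix $\bar A_\pi$ annihilates $\mathbf 1$ and maps into $\mathbf 1^\perp$. Identify $\mathbf 1^\perp$ with the quotient by $\operatorname{span}(\mathbf 1)$. The restriction of $\bar A_\pi$ then becomes $\gamma\widehat P\,\widehat{\Pi^\pi}$, while $\widehat P_\pi=\widehat{\Pi^\pi}\widehat P$. Lemma 1 gives the formula for $\bar\rho$. The formula for products follows from $r(XY)=r(YX)$.

Since the JSR is an infimum over lengths, $\bar\rho<\gamma$ holds exactly when, for some $L$, all products of $L$ maps $\widehat P_\pi$ have norm below one. This is the scrambling condition. ∎

### A.3 Proof of Lemma 3

Suppose that rows $s$ and $s'$ of $P_{\pi_0}\cdots P_{\pi_{k-1}}$ have disjoint supports. Let $X_t$ and $Y_t$ be the supports of these rows in $P_{\pi_0}\cdots P_{\pi_{t-1}}$, with $X_0=\{s\}$ and $Y_0=\{s'\}$. Then $X_t\to X_{t+1}$ and $Y_t\to Y_{t+1}$. A state in $X_t\cap Y_t$ would place its successors under $\pi_t$ in $X_{t+1}\cap Y_{t+1}$. Since the last pair is disjoint, all pairs are disjoint.

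Conversely, take a separating sequence. Because $X_t$ and $Y_t$ are disjoint, a single policy $\pi_t$ can use the required actions on both sets. In the resulting product, a row indexed by $X_0$ is supported in $X_k$, and a row indexed by $Y_0$ is supported in $Y_k$. So the product is not scrambling.

There are finitely many pairs of sets. Separating sequences of every length therefore exist exactly when an infinite one exists. Apply Lemma 2. ∎

### A.4 Statement and proof of Lemma 5

A *step formula* is a formula $\varphi(x,x')$ in conjunctive normal form, with $x,x'\in\{0,1\}^m$, such that $\varphi(x,x)$ is false for every $x$. Each clause has four literals, with repetitions allowed. A *path of length $p$* is a sequence $x^0,\dots,x^p$ with $\varphi(x^j,x^{j+1})$ true for all $j<p$.

**Lemma 5.** *From a step formula with $\nu$ clauses, one can construct in polynomial time an MDP with $2+9m+3\nu$ states and properties 1–3 of Theorem 1, such that:*

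- *a path of length $p\ge2$ gives a separating sequence of length $2p-2$;*
- *an infinite separating sequence exists if and only if an infinite path exists.*

*Proof.* **Construction.** There are two hub states $h,h'$. For each $i\le m$ there is a state $g_i$. For each $i\le m$ and $b\in\{0,1\}$ there are delay states $u_{i,b},u'_{i,b}$ and *cells* $\mathsf{old}_{i,b},\mathsf{new}_{i,b}$. Each clause $C$ has states $\kappa_C,\kappa_{C,0},\kappa_{C,1}$.

Index the four literals of $C$ as $l_{C,ab}$ with $a,b\in\{0,1\}$. Associate with each literal the cell that records its being false:
$$\mathsf{cell}(x_i=b)=\mathsf{old}_{i,1-b},\qquad\mathsf{cell}(x'_i=b)=\mathsf{new}_{i,1-b}.$$
The actions are $0$ and $1$. Each transition is uniform on the set in the table.

| State | Action | Successors |
|---|---|---|
| $h$ | either | $h'$, all $g_i$, all $\kappa_C$ |
| $h'$ | either | $h$ |
| $g_i$ | $b$ | $\mathsf{new}_{i,b}$ and $u_{i,b}$ |
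| $u_{i,b}$ | either | $u'_{i,b}$ |
| $u'_{i,b}$ | either | $\mathsf{old}_{i,b}$ |
| $\kappa_C$ | $a$ | $\kappa_{C,a}$ |
| $\kappa_{C,a}$ | $b$ | $\mathsf{cell}(l_{C,ab})$ |
| any cell | $0$ | $h$ |
| any cell | $1$ | $h'$ |

**Properties 1–3.** Every trajectory reaches $h$ within five steps. Thus properties 1 and 2 hold, and every stationary policy is unichain.

Fix $\pi\in\Theta$ and put $x_i=\pi(g_i)$. Some clause $C$ is false at $(x,x)$. Under $\pi$, the walk from $h$ through $\kappa_C$ reaches the cell of a false literal in three steps. That cell is $\mathsf{new}_{i,x_i}$ or $\mathsf{old}_{i,x_i}$ for some $i$, so it is also reached from $h$ in two or four steps. Hence there is a closed walk of odd length at $h$. The walk $h,h',h$ has length two, so the chain is aperiodic. The transition graph of a randomized stationary policy contains that of a deterministic one, so it is aperiodic too.

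**From paths to separating sequences.** Given a path, put $z^{2j}=z^{2j+1}=x^j$. Then $\varphi(z^t,z^{t+2})$ holds whenever both terms are defined. Define two sets.

- $\mathcal E_t$ contains $h$ and the states $\mathsf{old}_{i,z_i^t}$, $\mathsf{new}_{i,z_i^{t+2}}$ and $u_{i,z_i^{t+2}}$ for all $i$. It also contains each $\kappa_{C,a}$ for which $l_{C,a0}$ or $l_{C,a1}$ is true at $(z^{t+1},z^{t+3})$.
- $\mathcal O_t$ contains $h'$, all $g_i$, all $\kappa_C$, the states $u'_{i,z_i^{t+1}}$ for all $i$, and every cell not in $\mathcal E_t$.

These sets are nonempty and disjoint.

We have $\mathcal E_t\to\mathcal O_{t+1}$. Indeed, the successors of $h$ and of $u_{i,z_i^{t+2}}$ lie in $\mathcal O_{t+1}$, and cells can move to $h'$. A state $\kappa_{C,a}\in\mathcal E_t$ can move to the cell of a literal that is true at $(z^{t+1},z^{t+3})$, and that cell is not in $\mathcal E_{t+1}$.

We also have $\mathcal O_t\to\mathcal E_{t+1}$. The state $h'$ and all cells can move to $h$. The state $g_i$ uses action $z_i^{t+3}$, and $u'_{i,z_i^{t+1}}$ moves to $\mathsf{old}_{i,z_i^{t+1}}$. Since $C$ is true at $(z^{t+2},z^{t+4})$, the state $\kappa_C$ can move to some $\kappa_{C,a}\in\mathcal E_{t+1}$.

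Take $(X_t,Y_t)=(\mathcal E_t,\mathcal O_t)$ for even $t$, and $(X_t,Y_t)=(\mathcal O_t,\mathcal E_t)$ for odd $t$. A path of length $p$ defines this sequence for $t\le2p-2$. An infinite path defines it for all $t$.

**From separating sequences to paths.** Let $(X_t,Y_t)$ be an infinite separating sequence. Since every trajectory reaches $h$, this state belongs to some $X_t$ and to some $Y_{t'}$. Also, $h\in X_t$ implies $h\in X_{t+2}$, and likewise for $Y$. By disjointness, $t$ and $t'$ have opposite parity. After discarding an initial segment, we may assume that $h\in X_t$ for all even $t$ and $h\in Y_t$ for all odd $t$.

Let $t$ be even. Then $g_i\in X_{t+1}$, so we can choose a bit $y_i^t$ with
$$\mathsf{new}_{i,y_i^t}\in X_{t+2},\qquad\mathsf{old}_{i,y_i^t}\in X_{t+4}.$$
It follows that $X_{t+4}$ contains the cell of every literal that is false at $(y^t,y^{t+2})$.

On the other hand, $h\in Y_{t+1}$, so $\kappa_C\in Y_{t+2}$ for every clause $C$. Hence $Y_{t+4}$ contains the cell of some literal of $C$. By disjointness, that literal is true at $(y^t,y^{t+2})$. Therefore $y^0,y^2,y^4,\dots$ is an infinite path. ∎

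### A.5 Proof of Theorem 1

**Upper bounds.** Form the directed graph whose vertices are pairs of disjoint nonempty subsets of $\mathcal S$, and whose edges are separating sequences of length one. It has fewer than $3^{|\mathcal S|}$ vertices, and adjacency can be tested in polynomial time.

By Lemma 3, $\bar\rho=\gamma$ exactly when this graph has a cycle. A cycle can be guessed one vertex at a time in polynomial space. Savitch's theorem and closure under complement put the problem in PSPACE. If there is no cycle, no separating sequence repeats a pair, and so $L^*<3^{|\mathcal S|}$.

**From circuits to step formulas.** Consider a directed graph without loops whose vertices are bit strings and whose edge relation is computed by a Boolean circuit of fan-in two. Let $x$ consist of a vertex together with one bit for each gate. Write clauses stating that these extra bits are the gate values on the vertex parts of $(x,x')$, and that the output is true. The extra bits of $x'$ are unconstrained. This gives a step formula of size linear in that of the circuit and its inputs. Its paths project onto exactly the walks of the graph.

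**Hardness.** Take a deterministic polynomial-space machine that always halts, together with an input. Make halting configurations absorbing. Choose $T\ge2$, a power of two with polynomially many bits, larger than the running time.

The vertices are pairs $(c,j)$, where $c$ is a configuration and $0\le j<T$. For $j<T-1$, there is an edge from $(c,j)$ to $(\operatorname{next}(c),j+1)$. There is an edge from $(c,T-1)$ to $(c_{\rm init},0)$ exactly when $c$ is accepting. There are no other edges, so the graph has no loops. Its edge relation has a polynomial-size circuit.

If the machine accepts, the graph has a cycle. Conversely, an infinite walk resets the counter at least twice. Between two resets it performs the full computation from $c_{\rm init}$ and ends in acceptance. By Lemmas 3 and 5, the resulting MDP has $\bar\rho=\gamma$ exactly when the machine accepts. Since PSPACE is closed under complement, deciding $\bar\rho<\gamma$ is PSPACE-hard.

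**Scrambling length.** Use the graph with edges $j\to j+1$ on $\{0,\dots,2^d-1\}$. It has a circuit of size $O(d)$, a walk of length $2^d-1$, and no infinite walk. The resulting MDP has $O(d)$ states, satisfies $\bar\rho<\gamma$, and has $L^*>2^{d+1}-4$. ∎

### A.6 Proof of Proposition 1

Each row of (1) depends on at most one of the signs $\epsilon_r$ and $D_r(j,j)$, and each sign occurs in only one row. Thus the family has independent binary rows.

Multiplying the blocks gives
$$G_{\epsilon,D}:=KW_\epsilon Z_D=M+\sum_{r=1}^q\Bigl(E_rD_r+v_r\mathbf 1^\top(\epsilon_rD_r-I)\Bigr).$$
If $D_r=\epsilon_rI$ for all $r$, then $G_{\epsilon,D}=M_\epsilon$. We claim that in all cases
$$|G_{\epsilon,D}|\le M_\epsilon.\tag{2}$$

Fix an entry $(i,j)$ and let $\mathcal B=\{r:D_r(j,j)\ne\epsilon_r\}$. Then
$$G_{\epsilon,D}(i,j)=M_\epsilon(i,j)-2\sum_{r\in\mathcal B}\bigl(v_r(i)+\epsilon_rE_r(i,j)\bigr).$$
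Every summand is nonnegative, so $G_{\epsilon,D}(i,j)\le M_\epsilon(i,j)$. In the other direction,
$$\begin{aligned}
\tfrac12\bigl(G_{\epsilon,D}(i,j)+M_\epsilon(i,j)\bigr)&=M(i,j)+\sum_{r\notin\mathcal B}\epsilon_rE_r(i,j)-\sum_{r\in\mathcal B}v_r(i)\\
&\ge M(i,j)-\sum_rv_r(i)\ \ge\ 0,
\end{aligned}$$
because $\Sigma$ is balanced. This proves (2).

Let $\mathcal G=\{G_{\epsilon,D}\}$. By (2), each product of members of $\mathcal G$ is dominated in absolute value by the corresponding product of members of $\Sigma$. Since also $\Sigma\subseteq\mathcal G$, we obtain $\rho(\mathcal G)=\rho(\Sigma)$. Two applications of Lemma 1 now give
$$\rho(\mathcal H_\theta(\Sigma))^2=\rho(\{W_\epsilon Z_DK\})=\rho(\{KW_\epsilon Z_D\})=\rho(\Sigma).$$

Finally, a product $X$ of $2k$ matrices (1) is block diagonal. After a cyclic permutation of its factors, which preserves the spectral radius, each block is a product of $k$ members of $\mathcal G$. Take a block of maximal spectral radius, and let $X'$ be the dominating product from $\Sigma$. Entrywise domination gives $r(X)\le r(X')$. ∎

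### A.7 Proof of Lemma 4

Each extended row sums to one, so each row of $P$ does too. The hypothesis makes all entries positive.

On the quotient by constants, use the coordinates $x(i)=V(i)-V(0)$ for $1\le i\le N$. We have $\tilde wV=V(0)+wx$ for every row $w$, and therefore
$$(P_\pi V)(i)-(P_\pi V)(0)=\lambda w_{i,\pi(i)}x.$$
Thus $\widehat P_\pi$ is $\lambda$ times the member of $\mathcal H$ whose rows are selected by $\pi$. Lemma 2 gives the formula for $\bar\rho$. ∎

### A.8 Proof of Theorem 2

Take an automaton as in Fact 1, with column-stochastic matrices $B_0,B_1$ and initial distribution $\xi$. Let $\zeta$ be its acceptance vector minus the cut point times $\mathbf 1$. For a word $\omega=\omega_1\cdots\omega_k$, put
$$f(\omega)=\zeta^\top B_{\omega_k}\cdots B_{\omega_1}\xi.$$
It is undecidable whether $f(\omega)>0$ for some $\omega$.

**A balanced family.** Let $n=47$ and $\eta=\theta^3$, where $\theta>0$ is rational and will be chosen small. For $\sigma,\tau\in\{0,1\}$, define
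$$C_{\sigma,\tau}=\begin{bmatrix}1&\eta\tau\zeta^\top\\\eta\tau\xi&\eta B_\sigma\end{bmatrix}.$$
Let $T$ be a fixed rational matrix whose first column is $\mathbf 1$ and whose other columns form a basis of $\mathbf 1^\perp$. The first row of $T^{-1}$ is $\mathbf 1^\top/n$. Set $\Sigma=\{TC_{\sigma,\tau}T^{-1}\}$.

The matrix $C_{\sigma,\tau}$ is an affine function of $(\sigma,\tau)$. Hence $\Sigma$ has the form in Definition 1 with $q=2$. As $\theta\to0$, with the automaton fixed,
$$M=\tfrac1n\mathbf 1\mathbf 1^\top+O(\theta^3),\qquad E_r=O(\theta^3),\qquad v_r=O(\theta^3).$$
For all small $\theta$, the family is therefore balanced and its members are strictly positive. We also require $\eta<1$.

**If $f\le0$ on all words, then $\rho(\Sigma)\le1$.** Take any sequence $(\sigma_t,\tau_t)$. Starting from $(z_0,x_0)=(1,0)$, let $(z_{t+1},x_{t+1})$ be the image of $(z_t,x_t)$ under $C_{\sigma_t,\tau_t}$.

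Let $X_t$ be the corresponding product of $t$ members of $\Sigma$. By the choice of $T$,
$$z_t=\tfrac1n\mathbf 1^\top X_t\mathbf 1>0.$$
Solving the recursion for $x_t$ gives
$$x_t=\sum_{s<t}\tau_s\,\eta^{t-s}z_s\,B_{\sigma_{t-1}}\cdots B_{\sigma_{s+1}}\xi.$$
Consequently,
$$z_{t+1}-z_t=\tau_t\sum_{s<t}\tau_s\,\eta^{t-s+1}z_s\,f(\sigma_{s+1}\cdots\sigma_{t-1})\le0.$$
Thus $z_t\le1$. The entries of $X_t$ are nonnegative and sum to at most $n$. All products are bounded, so $\rho(\Sigma)\le1$.

**If $f(\omega)>0$ for some word, then $\rho(\Sigma)>1$.** Let $k$ be the length of $\omega$, and put
$$X=C_{0,1}\,C_{\omega_k,0}\cdots C_{\omega_1,0}\,C_{0,1}.$$
The upper-left entry of $X$ is $1+\eta^{k+2}f(\omega)>1$. Since $\eta<1$ and $B_0$ is stochastic, $C_{0,0}^{\,j}$ converges to $\operatorname{diag}(1,0,\dots,0)$. By continuity of the spectral radius,
$$r(C_{0,0}^{\,j}X)\longrightarrow1+\eta^{k+2}f(\omega)\qquad(j\to\infty).$$
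Some product therefore has spectral radius greater than one, and $\rho(\Sigma)>1$.

**The MDP.** The family $\mathcal H_\theta(\Sigma)$ has size $N=4\cdot47+2=190$. As $\theta\to0$, the blocks $\theta^{-2}v_r$, $\theta^{-1}E_r$, $\theta D_rK$ and $\theta\epsilon_r\mathbf 1^\top$ all tend to zero. Each row of (1) thus tends to zero, to a coordinate vector, or to a vector with $n$ entries equal to $1/n$ and all others zero. In each case, the extended row tends to a probability vector. The hypothesis of Lemma 4 therefore holds for the prescribed $\lambda$ once $\theta$ is small enough.

All requirements on $\theta$ are finitely many checkable inequalities between rational numbers. A suitable value is found by trying $1/2,1/4,\dots$. Proposition 1 and Lemma 4 then produce a strictly positive rational MDP with 191 states and two actions, for which
$$\bar\rho=\lambda\gamma\sqrt{\rho(\Sigma)}.$$
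Hence $\bar\rho\le\lambda\gamma$ if and only if $f(\omega)\le0$ for every word $\omega$. ∎

### A.9 Proof of Corollary 1

Appendix A.8 shows that $\rho(\mathcal H)\le1$ is undecidable for rational families with independent binary rows and $N=190$. Write such a family as $\{H^0+DH^1\}$, where $D$ ranges over diagonal sign matrices. Consider
$$\begin{bmatrix}0&I&D\\H^0&0&0\\H^1&0&0\end{bmatrix}.$$
By Lemma 1, these matrices have JSR $\sqrt{\rho(\mathcal H)}$. Their convex hull is obtained by letting each diagonal entry of $D$ range over $[-1,1]$. It is an interval matrix of size 570 with the same JSR. ∎

### A.10 Proof of Proposition 2

Fix a policy $\pi_0$, and let $\Theta_0$ consist of the policies that differ from it in at most one state. There are at most $1+|\mathcal S||\mathcal A|$ of them. Every $P_\pi$ is a linear combination of the matrices indexed by $\Theta_0$: start with $P_{\pi_0}$ and add the change in each row.

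A finite family of $m\times m$ matrices has zero JSR exactly when all its products of length $m$ vanish, and this can be tested in polynomial time [6]. Vanishing of these products passes to the linear span of the family. By Lemma 2, it therefore suffices to apply the test to $\{\widehat P_\pi:\pi\in\Theta_0\}$. ∎

### A.11 Proof of Corollary 2

Use the pair $\Sigma$ of Section 8, with $n=2$, $q=1$ and $\theta=1$. Then $N=7$, and
$$K=\begin{bmatrix}1&0&1/2\\0&1&\alpha/2\end{bmatrix},\qquad
W_\epsilon=\begin{bmatrix}\alpha/2&0&(1-\alpha)/2&1/2\\0&1/2&-\alpha/2&(1-\alpha)/2\\0&0&\epsilon&\epsilon\end{bmatrix}.$$
Every entry of every extended row is at least $-1$. Lemma 4 applies with $\lambda=1/10$ and gives an eight-state MDP with
$$\bar\rho=\frac{\gamma}{10}\sqrt{\rho(\Sigma)}.$$

Given $\pi_1,\dots,\pi_k$, let $X$ be the corresponding product of members of $\mathcal H_1(\Sigma)$. Apply Proposition 1 to $X^2$. For some product $X'$ of $k$ members of $\Sigma$,
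$$r(X)^2=r(X^2)\le r(X')<\rho(\Sigma)^k,$$
where the strict inequality is the result of [9]. By Lemmas 2 and 4,
$$r(\bar A_{\pi_1}\cdots\bar A_{\pi_k})=(\gamma/10)^k\,r(X)<\bar\rho^{\,k}.\qquad∎$$
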